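# AN INTERIOR POINT METHOD THAT FACTORIZES ONE NEWTON MATRIX: AN $O(1/N^2)$ RATE FOR LINEAR SEMIDEFINITE PROGRAMMING AND A MATCHING DETERMINISTIC ORACLE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far one coefficient matrix can be reused in semidefinite programming. The proposed primal-dual method factorizes the Newton matrix only at the starting point. For a linear problem with $p\times p$ matrices and a well-centered strictly feasible start, it reduces the duality gap by a factor $\delta$ using $O(p/\sqrt\delta)$ solves with that matrix. Earlier general guarantees for methods with one factorization grow at least like $1/\delta$. We assume no strict complementarity, nondegeneracy or error bound. For a smooth convex objective and affine constraint functions, the same dependence on the accuracy holds up to a logarithm. We also prove that, for large $p$ and small $\delta$, the optimal number of solves is $\Theta(\min\{p/\sqrt\delta,\,p^2\})$ among deterministic methods that access a linear problem only through such solves. With a fixed number $K\ge2$ of factorizations, it is $\Theta(p\,\delta^{-1/(2K)})$, provided also that $\delta\ge p^{-2K/5}$.

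**Keywords:** Optimization, semidefinite programming, primal-dual interior point method, reuse of factorizations, operator splitting, oracle complexity

## 1. Introduction

The subject of this paper is the semidefinite programming (SDP) problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ \ f(x),\qquad\text{subject to}\ \ g(x)=0,\quad X(x)\succeq0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ is convex with a Lipschitz continuous gradient, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are affine, and $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices. Linear SDP and convex quadratic SDP are special cases.

The dominant cost of an interior point method for (1.1) is to construct and factorize the coefficient matrix of the Newton equation. A further equation with the same matrix, which we call a *solve*, is much cheaper. For nonlinear SDP, Yamashita and Yabe [20] obtained superlinear convergence with two Newton equations per iteration. Yamakawa and Yamashita [19] then showed that the two equations may share one matrix. Yamashita and Yang [21] recently used each factorization five times in an arc-search method. All of these methods construct a new matrix in every iteration. We take the idea of [19] to its limit: what accuracy can $N$ solves guarantee if the matrix is never constructed again?

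Existing methods with one factorization are based on operator splitting [9, 13, 17]. To our knowledge, their best general error bound is $O(1/N)$ [3, 9]. Acceleration improves only the part of the error that comes from the curvature of $f$ [14]. Xiong and Freund [18] improve the conditioning of a first-order method by rescaling the problem at a central point. For general bilinear saddle point problems, the rate $1/N$ cannot be improved until $N$ is comparable to the dimension [15]. For SDP, that dimension is of order $p^2$.

We show that for SDP the correct rate is $1/N^2$ as soon as $N$ exceeds a multiple of $p$. Our results are the following.

1. For linear SDP with a well-centered strictly feasible start, one factorization and $O(p/\sqrt\delta)$ solves reduce the duality gap by the factor $\delta$. With $K$ factorizations, $O(Kp\,\delta^{-1/(2K)})$ solves suffice (Corollary 4.1).
2. For (1.1), given a strictly feasible point and two bounds on the size of a solution, one factorization and $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ solves and gradients give a strictly feasible $\varepsilon$-optimal point. Theorem 4.1 states the dependence on the data.
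3. For fixed $K$, the bounds in item 1 are optimal up to constant factors among deterministic methods that see the problem only through solves. This holds for large $p$ and small $\delta$, with $\delta\ge p^{-2}$ if $K=1$ and $\delta\ge p^{-2K/5}$ if $K\ge2$ (Theorem 5.1 and Corollary 5.1).

The method is explicit and has no optimization subproblems. Besides $O(N)$ solves, it uses $O(Np^3+N^3)$ arithmetic operations. The term $N^3$ comes from updating the inverse of an auxiliary matrix of order $O(N)$, so the result is of computational interest when $N\ll n$. We assume exact arithmetic throughout.

Several ingredients come from earlier work. The basic step is a variant of Douglas–Rachford splitting [10], and it uses a matrix function from smoothing methods [5]. The objective is treated by Nesterov's acceleration [12], with the damping device of [1]. Changing the scaling along selected eigenvectors is the idea of projection and rescaling methods [2, 16]. Lazy low-rank updates go back to Karmarkar [7], and low-rank structure of the SDP scaling is exploited in [4, 22]. For matrix games, the rate $1/N$ was improved in [6] by learning a low-rank part of the matrix. Our lower bound is a resisting oracle argument in the sense of [11].

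The new point in the method is that the scaling follows an auxiliary pair of matrices instead of the iterate. This pair requires only $O(\delta^{-1/2})$ rank-one corrections of the scaling, and each of them costs $O(p)$ solves.

Section 2 contains preliminaries, and Section 3 presents the method. Section 4 proves its convergence rate, and Section 5 proves the lower bound. Section 6 gives concluding remarks.

We write $\langle A,B\rangle:=\operatorname{tr}(AB^\top)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\|x\|_Q^2:=x^\top Qx$. The projection of $A\in\mathbf S^p$ onto the positive semidefinite cone is $A_+$. A spectral decomposition in $\mathbf S^p$ is counted as $O(p^3)$ operations.

## 2. Preliminaries

### 2.1. Some operators

Let $J$ be the Jacobian of $g$, let $\mathcal A:\mathbf R^n\to\mathbf S^p$ be the linear part of $X$, and let $\mathcal A^*$ be its adjoint. We write $(G\odot G)U:=GUG^\top$.

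Define $\varphi(D):=(I+D^2)^{1/2}$ for $D\in\mathbf S^p$. Every $W\succ0$ satisfies $W^{\pm1}=\varphi(D)\pm D$ with $D=(W-W^{-1})/2$. Moreover,

$$\|\varphi(D')-\varphi(D)\|_F\le\tfrac1{10}\|D'-D\|_F\qquad\text{if }\ \|D\|_2,\|D'\|_2\le\tfrac1{10}. \tag{2.1}$$

Indeed, in terms of eigenpairs, the squared left-hand side equals $\sum_{i,j}(\varphi(d_i')-\varphi(d_j))^2(\xi_i'^\top\xi_j)^2$, and the scalar function $\varphi$ has slope at most $1/10$ on the interval concerned.

For $h>0$, define $\psi(Y):=\|(I-Y)_+\|_F^2/(4h)$. This is a multiple of the squared distance from $Y$ to a closed convex set. Hence

$$0\le\psi(Y+\Delta)-\psi(Y)+\frac{\langle(I-Y)_+,\Delta\rangle}{2h}\le\frac{\|\Delta\|_F^2}{4h}. \tag{2.2}$$

### 2.2. Assumptions and normalization

**Assumption 1.**

- (A1) The functions $g$ and $X$ are affine, $J$ has full row rank, and $\mathcal A$ is injective.
- (A2) The function $f$ is convex and differentiable. A matrix $Q\succeq0$ is given such that $f(x')\le f(x)+\nabla f(x)^\top(x'-x)+\frac12\|x'-x\|_Q^2$ for all $x,x'$.
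- (A3) Problem (1.1) has a solution $x^*$. A point $x_0$ with $g(x_0)=0$ and $X_0:=X(x_0)\succ0$ is given.

Choose $\mu_0>0$ and $Z_0\succeq\mu_0X_0^{-1}$. We divide $f$ and $Q$ by $\mu_0$, replace $X(x)$ by $X_0^{-1/2}X(x)X_0^{-1/2}$, and replace each multiplier $Z$ by $X_0^{1/2}ZX_0^{1/2}/\mu_0$. Thus we may suppose that

$$X(x_0)=I,\qquad Z_0\succeq I. \tag{2.3}$$

The choice $Z_0=I$ is always allowed.

If $f$ is linear, we take $Q=0$. We then say that $Z$ satisfies the *dual equation* if $\nabla f=J^\top y+\mathcal A^*Z$ for some $y$. For such $Z$,

$$f(x)-f(x^*)+\langle Z,X(x^*)\rangle=\langle X(x),Z\rangle\qquad\text{whenever } g(x)=0. \tag{2.4}$$

The right-hand side is the duality gap.

### 2.3. Factorizations and solves

For $\beta>0$ and a self-adjoint positive definite operator $\mathcal E$ on $\mathbf S^p$, let

$$M(\mathcal E):=\begin{bmatrix}\beta Q+\mathcal A^*\mathcal E\mathcal A&-J^\top\\ J&0\end{bmatrix},\qquad M_0:=M(I\odot I).$$

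These matrices are nonsingular by (A1). They have the form of the reduced Newton matrix in [19, (3.7)] without the shift, with $\beta Q$ in place of the Hessian. The HRVW/KSH/M and NT scalings at $X=Z=I$ both give $M_0$.

A *solve* consists of one linear equation with a factorized matrix and a bounded number of products with $\mathcal A$, $\mathcal A^*$, $J$ and $Q$.

## 3. Primal-Dual Interior Point Method with One Factorization

### 3.1. Newton equation with a scaling

The iterate $(x_k,Z_k)$ is a weighted average of $(x_0,Z_0)$ and of trial points, with total weight $\theta_k$. The method also stores a point $c_k$, a nonsingular scaling matrix $T_k$, a matrix $W_k\succ0$ close to $I$, and two small matrices $E_k,F_k\in\mathbf S^p$. The auxiliary pair mentioned in Section 1 is $(W_k-E_k,\,W_k^{-1}-F_k)$. After scaling, it bounds $(\theta_kX(x_k),\theta_kZ_k)$ from below.

Given parameters $h,\nu>0$, set

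$$U_k^\circ:=\frac{(I-W_k^{-1})_+}{2h},\qquad V_k^\circ:=\frac{(I-W_k)_+}{2h},\qquad S_k:=U_k^\circ+V_k^\circ,$$

$$Y_k:=\tfrac12\big((S_k^2+4\nu I)^{1/2}-S_k\big),\qquad U_k:=U_k^\circ+Y_k,\qquad V_k:=V_k^\circ+Y_k.$$

These matrices commute, $U_k^\circ V_k^\circ=0$, and $Y_k^2+S_kY_k=\nu I$. Therefore

$$U_k,V_k\succ0,\qquad U_kV_k=\nu I,\qquad\|Y_k\|_F^2\le\nu p. \tag{3.1}$$

For a point $z_k$ and a weight $\alpha>0$, consider the following linear equations in $(x',y',Z')$:

$$\begin{aligned}&\nabla f(z_k)+\beta Q(x'-c_k)-J^\top y'-\mathcal A^*Z'=0,\qquad g(x')=0,\\ &T_kX(x')T_k^\top+T_k^{-\top}Z'T_k^{-1}=U_k+V_k+(E_k+F_k)/\alpha.\end{aligned} \tag{3.2}$$

Eliminating $Z'$ gives the coefficient matrix $M(G\odot G)$ with $G=T_k^\top T_k$, so the solution is unique. By the last equation of (3.2), there is a unique matrix $R(\alpha)$ such that

$$\alpha T_kX(x')T_k^\top=\alpha U_k+E_k+R(\alpha),\qquad\alpha T_k^{-\top}Z'T_k^{-1}=\alpha V_k+F_k-R(\alpha). \tag{3.3}$$

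The solution of (3.2) is affine in $1/\alpha$. Hence $R(\alpha)$ is affine in $\alpha$, and two right-hand sides determine it for all $\alpha$.

### 3.2. The method and its computational cost

**Algorithm 3.1.**

**Step 0.** (Initialize) Choose $h,\nu>0$, $\Lambda>1$ and $\beta\in(0,1]$. Set $\theta_0:=1$, $c_0:=x_0$, $T_0:=W_0:=I$, $E_0:=F_0:=0$ and $k:=0$.

**Step 1.** (Termination) If $\theta_k\ge\Lambda$, return $(x_k,Z_k)$.

**Step 2.** (Newton step)

- **Step 2.1** Set $\bar\alpha_k:=\min\{h,\beta\theta_k\}$ and $z_k:=(\theta_kx_k+\bar\alpha_kc_k)/(\theta_k+\bar\alpha_k)$.
- **Step 2.2** Let $\alpha_k$ be the largest $\alpha\in(0,\bar\alpha_k]$ with $\|R(\alpha)\|_F\le1/20$. Let $(x_k',y_k',Z_k')$ solve (3.2) for $\alpha=\alpha_k$, and set $R_k:=R(\alpha_k)$.
- **Step 2.3** Set $\theta_{k+1}:=\theta_k+\alpha_k$ and

$$(x_{k+1},Z_{k+1}):=\frac{\theta_k(x_k,Z_k)+\alpha_k(x_k',Z_k')}{\theta_{k+1}},\qquad c_{k+1}:=c_k+\frac{\alpha_k}{h}(x_k'-c_k).$$

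**Step 3.** (Scaling corrections)

- **Step 3.1** Set $D_k:=(W_k-W_k^{-1})/2$, $D':=D_k+R_k$, $W':=\varphi(D')+D'$ and $E':=\varphi(D')-\varphi(D_k)$.
- **Step 3.2** Write $D'=\sum_id_i\xi_i\xi_i^\top$ and $W'=\sum_iw_i\xi_i\xi_i^\top$ with orthonormal $\xi_i$. Set $\mathcal I_k:=\{i:|d_i|>1/20\}$ and $C:=I+\sum_{i\in\mathcal I_k}(w_i^{-1/2}-1)\xi_i\xi_i^\top$.
- **Step 3.3** Set $T_{k+1}:=CT_k$, $W_{k+1}:=CW'C$, $E_{k+1}:=CE'C$ and $F_{k+1}:=C^{-1}E'C^{-1}$.

**Step 4.** (Update) Set $k:=k+1$, and go to Step 1.

Each index in $\mathcal I_k$ is called a *correction*. Iteration $k$ is called *short* if $\alpha_k<\bar\alpha_k$. Let $r_k$ and $s_k$ be the numbers of corrections and of short iterations among the first $k$ iterations.

Although $T_k$ changes, only $M_0$ has to be factorized.

**Lemma 3.1.** *The first $k$ iterations can be carried out with $k$ gradients of $f$, $O(k+pr_k)$ solves with $M_0$, and $O(kp^3+kp^2r_k^2+p^3r_k^3)$ further operations.*

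*Proof.* A correction adds $(w_i^{-1}-1)T_k^\top\xi_i\xi_i^\top T_k$ to $T_k^\top T_k$. Taking the corrections one at a time gives positive definite matrices $G_0=I$ and $G_j=G_{j-1}+t_jv_jv_j^\top$. For $U\in\mathbf S^p$ and $\zeta:=Uv_j$,

$$G_jUG_j-G_{j-1}UG_{j-1}=t_j\big(v_j\zeta^\top G_{j-1}+G_{j-1}\zeta v_j^\top\big)+t_j^2(v_j^\top\zeta)v_jv_j^\top.$$

This depends on $U$ only through $\zeta\in\mathbf R^p$. Thus $M(G_j\odot G_j)=M_0+B_jB_j'$, where each correction appends $p$ columns to $B_j$ and $p$ rows to $B_j'$. A product with $B_j$, $B'_j$ or their transposes takes one product with $\mathcal A$ or $\mathcal A^*$ and $O(jp^2)$ operations.

We store the inverse of $I+B_j'M_0^{-1}B_j$, which exists because $M(G_j\odot G_j)$ is nonsingular. A correction borders this matrix with $p$ rows and $p$ columns. They require $2p$ solves, since $M_0^\top$ differs from $M_0$ only by changes of sign. The block inversion formula then updates the inverse in $O(j^2p^3)$ operations.

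By the Sherman–Morrison–Woodbury formula, an equation with $M(G_j\odot G_j)$ takes two solves and $O(j^2p^2)$ operations. An iteration needs two such equations and $O(p^3)$ other operations. $\square$

## 4. Convergence Rate of Algorithm 3.1

Throughout this section, Assumption 1 and (2.3) hold. We first show that the iterates are interior points. We then derive one inequality that bounds both the error and the number of corrections.

### 4.1. Some properties of the iterates

Let $e_k:=\max\{\|E_k\|_F,\|F_k\|_F\}$ and $R_{-1}:=0$.

**Lemma 4.1.** *Algorithm 3.1 is well defined, $\|D_k\|_2\le1/20$, and $e_k\le\|R_{k-1}\|_F/9\le1/180$. If iteration $k$ is short, then $\|R_k\|_F=1/20$.*

*Proof.* The bounds hold for $k=0$. Suppose that they hold for $k$, and let $(\Delta x,\Delta y,\Delta Z)$ be the coefficient of $1/\alpha$ in the solution of (3.2). The first two equations give $\langle\mathcal A\Delta x,\Delta Z\rangle=\beta\|\Delta x\|_Q^2\ge0$. Letting $\alpha\to0$ in (3.3), we obtain

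$$0\le\langle E_k+R(0),F_k-R(0)\rangle\le e_k^2+2e_k\|R(0)\|_F-\|R(0)\|_F^2.$$

Hence $\|R(0)\|_F\le3e_k<1/20$. By continuity, $\alpha_k$ exists, and $\|R_k\|_F=1/20$ if $\alpha_k<\bar\alpha_k$.

Now $\|D'\|_2\le1/10$, so (2.1) gives

$$\|E'\|_F\le\|R_k\|_F/10\le1/200. \tag{4.1}$$

Also $\|C^{\pm1}\|_2^2\le\sqrt{1.01}+0.1<10/9$. Therefore $e_{k+1}\le\|R_k\|_F/9$. Finally, Step 3.3 replaces $w_i$ by $1$ for $i\in\mathcal I_k$ and keeps the other eigenvalues. Thus $\|D_{k+1}\|_2\le1/20$. $\square$

**Lemma 4.2.** *For every $k$, we have $g(x_k)=0$, $X(x_k)\succ0$, $Z_k\succ0$ and $\lambda_{\min}(X(x_k)Z_k)\ge\nu(1-1/\theta_k)^2$.*

*Proof.* The equation $g(x_k)=0$ follows by averaging. Step 3.1 gives

$$W'-E'=W_k+R_k,\qquad W'^{-1}-E'=W_k^{-1}-R_k. \tag{4.2}$$

From (3.3), (4.2) and Step 3.3, induction yields

$$\theta_kX(x_k)=T_k^{-1}(W_k-E_k)T_k^{-\top}+\sum_{j<k}\alpha_jT_j^{-1}U_jT_j^{-\top},$$

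$$\theta_kZ_k=(Z_0-I)+T_k^\top(W_k^{-1}-F_k)T_k+\sum_{j<k}\alpha_jT_j^\top V_jT_j.$$

By Lemma 4.1, $W_k^{\pm1}\succeq0.95I$ and $e_k\le1/180$. Hence both right-hand sides are positive definite.

Since $V_j=\nu U_j^{-1}$, the block matrix with diagonal blocks $T_j^{-1}U_jT_j^{-\top}$ and $T_j^\top V_jT_j$ and off-diagonal blocks $\sqrt\nu I$ is positive semidefinite. Summing with the weights $\alpha_j$, we get

$$\begin{bmatrix}\theta_kX(x_k)&(\theta_k-1)\sqrt\nu I\\(\theta_k-1)\sqrt\nu I&\theta_kZ_k\end{bmatrix}\succeq0.$$

Its Schur complement gives the eigenvalue bound. $\square$

### 4.2. Proof of the convergence rate

The trial points need not be feasible, so $\langle X(x_j'),Z_j'\rangle$ may be negative. The next lemma shows that corrections and short iterations drive the weighted sum of these numbers down.

**Lemma 4.3.** *For every $k$,*

$$\sum_{j<k}\alpha_j\langle X(x_j'),Z_j'\rangle+\frac{r_k+s_k}{4000h}\le2\nu p\,\theta_k.$$

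*Proof.* Define

$$\Psi_j:=\psi(W_j-E_j)+\psi(W_j^{-1}-F_j),\qquad\Psi_j':=\psi(W_j+R_j)+\psi(W_j^{-1}-R_j).$$

First, we consider Step 2 of iteration $j$ and omit the index $j$. We apply (2.2) at $W$ and at $W^{-1}$, using the lower bound for $\Psi$ and the upper bound for $\Psi'$. This gives

$$\Psi'-\Psi\le-\langle V^\circ,E+R\rangle-\langle U^\circ,F-R\rangle+\frac{\|R\|_F^2}{2h}.$$

By (3.1) and (3.3),

$$\alpha\langle X(x'),Z'\rangle=\alpha\nu p+\langle V,E+R\rangle+\langle U,F-R\rangle+\frac{\langle E+R,F-R\rangle}{\alpha}.$$

When we add these relations, the linear terms reduce to $\langle Y,E+F\rangle$. We have

$$\langle Y,E+F\rangle\le2e\sqrt{\nu p}\le\alpha\nu p+\frac{e^2}{\alpha},\qquad\langle E+R,F-R\rangle\le5e^2-\tfrac34\|R\|_F^2.$$

Since $\alpha\le h$, it follows that

$$\alpha_j\langle X(x_j'),Z_j'\rangle+\Psi_j'-\Psi_j\le2\nu p\,\alpha_j+\frac{6e_j^2}{\alpha_j}-\frac{\tau_j}{4},\qquad\tau_j:=\frac{\|R_j\|_F^2}{\alpha_j}. \tag{4.3}$$

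Secondly, we consider Step 3 and show that

$$\Psi_j'-\Psi_{j+1}\ge\frac{|\mathcal I_j|}{4000h}. \tag{4.4}$$

If $\mathcal I_j$ is empty, both sides vanish by (4.2). Otherwise, let $t_i:=1-\min\{w_i,w_i^{-1}\}$. The lower bound in (2.2), applied at $W'^{\pm1}$, and (4.2) give

$$4h\Psi_j'\ge\sum_{i=1}^p\big(t_i^2+2t_i\,\xi_i^\top E'\xi_i\big).$$

We have $C\xi_i=\xi_i$ for $i\notin\mathcal I_j$ and $W_{j+1}\xi_i=\xi_i$ for $i\in\mathcal I_j$. Hence the upper bound in (2.2), applied at $W_{j+1}^{\pm1}$, gives

$$4h\Psi_{j+1}\le\sum_{i\notin\mathcal I_j}\big(t_i^2+2t_i\,\xi_i^\top E'\xi_i\big)+\frac{2}{180^2}.$$

For $i\in\mathcal I_j$, we have $t_i=1+|d_i|-\sqrt{1+d_i^2}>0.048$. By (4.1), the $i$-th summand is at least $t_i(t_i-0.01)>0.0018$. Since $2/180^2<0.0001$, inequality (4.4) follows.

Finally, we bound the terms $e_j^2/\alpha_j$ by Lemma 4.1. If iteration $j$ is short, then $\|R_{j-1}\|_F\le\|R_j\|_F$, so $e_j^2/\alpha_j\le\tau_j/81$. If it is not short and $j\ge1$, then $\alpha_j=\bar\alpha_j\ge\bar\alpha_{j-1}\ge\alpha_{j-1}$, so $e_j^2/\alpha_j\le\tau_{j-1}/81$. Moreover, $e_0=0$, and each short iteration has $\tau_j\ge1/(400h)$. Therefore

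$$\sum_{j<k}\Big(\frac{6e_j^2}{\alpha_j}-\frac{\tau_j}4\Big)\le\Big(\frac{12}{81}-\frac14\Big)\sum_{j<k}\tau_j\le-\frac{s_k}{4000h}.$$

We sum (4.3) and (4.4) over $j<k$ and use $\Psi_0=0$ and $\Psi_k\ge0$. $\square$

The same weighted sum bounds the error from above.

**Lemma 4.4.** *Let $\Delta_k:=f(x_k)-f(x^*)+\langle Z_k,X(x^*)\rangle$. Then*

$$\theta_k\Delta_k\le\Delta_0+\frac{\beta h}{2}\|x_0-x^*\|_Q^2+\sum_{j<k}\alpha_j\langle X(x_j'),Z_j'\rangle.$$

*Proof.* Fix $j$, and let $\ell$ be the linearization of $f$ at $z_j$. Let $d:=x_j'-c_j$, and consider the convex function

$$\Phi(t):=(\theta_j+t)\,f\Big(\frac{\theta_jx_j+tx_j'}{\theta_j+t}\Big),\qquad t\ge0.$$

For $t=\bar\alpha_j$, the argument of $f$ is $z_j+\bar\alpha_jd/(\theta_j+\bar\alpha_j)$. Thus (A2), $\ell\le f$ and $\bar\alpha_j\le\beta\theta_j$ give

$$\Phi(t)\le\Phi(0)+t\Big(\ell(x_j')+\frac\beta2\|d\|_Q^2\Big) \tag{4.5}$$

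for $t=\bar\alpha_j$. By convexity, (4.5) also holds for $t=\alpha_j$.

From $\ell(x^*)\le f(x^*)$ and (3.2),

$$\ell(x_j')\le f(x^*)+\langle Z_j',X(x_j')-X(x^*)\rangle-\beta d^\top Q(x_j'-x^*).$$

Since $c_{j+1}=c_j+(\alpha_j/h)d$ and $\alpha_j\le h$,

$$\alpha_j\Big(\tfrac12\|d\|_Q^2-d^\top Q(x_j'-x^*)\Big)\le\frac h2\big(\|c_j-x^*\|_Q^2-\|c_{j+1}-x^*\|_Q^2\big).$$

We substitute these inequalities into (4.5) with $t=\alpha_j$ and sum over $j<k$. The result follows from $\Phi(\alpha_j)=\theta_{j+1}f(x_{j+1})$ and $\sum_{j<k}\alpha_jZ_j'=\theta_kZ_k-Z_0$. $\square$

**Theorem 4.1.** *Suppose that Assumption 1 and (2.3) hold. Let $\Gamma\ge\max\{1,\Delta_0\}$, $\rho\ge\|x_0-x^*\|_Q$ and $\varepsilon\in(0,\Gamma]$. Define*

$$N:=2\Gamma\sqrt{\frac p\varepsilon}+2\rho\sqrt{\frac{\log(4\Gamma/\varepsilon)}{\varepsilon}},$$

*and choose $\Lambda:=4\Gamma/\varepsilon$, $h:=\Lambda/N$, $\beta:=(\log\Lambda)/N$ and $\nu:=\varepsilon/(4p)$. Then Algorithm 3.1 returns a strictly feasible $x_k$ and a matrix $Z_k\succ0$ such that*

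$$f(x_k)-f(x^*)\le\Delta_k\le\varepsilon,\qquad\lambda_{\min}(X(x_k)Z_k)\ge\frac{\varepsilon}{8p}.$$

*It uses one factorization of $M_0$, $O(N)$ solves, $O(N)$ gradients and $O(Np^3+N^3)$ further operations. The hidden constants are absolute.*

*Proof.* We have $N^2\ge p\Gamma\Lambda$ and $\Gamma N^2\ge\rho^2\Lambda\log\Lambda$. Hence $\beta\le1$, $p\Gamma h\le N$ and $\beta h\rho^2\le\Gamma$. Lemmas 4.3 and 4.4 give

$$\theta_k\Delta_k+\frac{r_k+s_k}{4000h}\le\frac32\Gamma+\frac\varepsilon2\theta_k. \tag{4.6}$$

By Lemma 4.2, $\Delta_k\ge f(x_k)-f(x^*)\ge0$. Since $\theta_{j+1}\le2\theta_j$, we have $\theta_k\le2\Lambda$ up to termination. Thus (4.6) implies

$$r_k+s_k\le22000\,\Gamma h\le22000\,N/p.$$

An iteration that is not short either adds $h$ to $\theta_k$ or multiplies it by $1+\beta\ge e^{\beta/2}$. There are at most $N+1$ iterations of the first kind and $2N+1$ of the second. Hence the algorithm stops after $O(N)$ iterations with $pr_k=O(N)$, and Lemma 3.1 gives the cost.

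At termination, $\theta_k\ge\Lambda\ge4$. Thus (4.6) gives $\Delta_k\le3\varepsilon/8+\varepsilon/2$, and Lemma 4.2 gives the eigenvalue bound. $\square$

**Corollary 4.1.** *Suppose that $f$ is linear and (A1) holds. Let a strictly feasible primal-dual pair be given such that, for some $\Omega>0$,*

$$\langle X(x_0),Z_0\rangle\le\Omega,\qquad\lambda_{\min}(X(x_0)Z_0)\ge\Omega/(8p). \tag{4.7}$$

*For every $\delta\in(0,1)$ and integer $K\ge1$, a strictly feasible pair with duality gap at most $\delta\Omega$ can be computed with $K$ factorizations and $O(Kp\,\delta^{-1/(2K)})$ solves.*

*Proof.* Strict feasibility of both problems ensures that $x^*$ exists. Normalize with $\mu_0:=\Omega/(8p)$, so that (2.3) holds. By (2.4), we may take $\Gamma=8p$ and $\rho=0$. Let $\sigma:=\delta^{1/K}$ and $\varepsilon:=8p\sigma$. Then $N=O(p/\sqrt\sigma)$.

Every $Z_j'$ satisfies the dual equation, and hence so does $Z_k$. By (2.4) and Theorem 4.1, the output satisfies (4.7) with $\sigma\Omega$ in place of $\Omega$. We repeat this procedure $K$ times. $\square$

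## 5. Optimality of the Convergence Rate

### 5.1. The model and some resulting properties

Let $\bar p:=p(p+1)/2$. For an $n$-dimensional subspace $\mathcal L\subset\mathbf S^p$, consider the linear SDP without equality constraints in which $\mathcal A$ has range $\mathcal L$, $X(x)=I+\mathcal Ax$ and $f(x)=\operatorname{tr}\mathcal Ax$. Its feasible pairs are the positive semidefinite $X\in I+\mathcal L$ and $Z\in I+\mathcal L^\perp$. The pair $(I,I)$ is on the central path and has gap $p$.

A *deterministic method with $K$ factorizations and $N$ solves* knows $p$ and $n$, but not $\mathcal L$. It may compute and store anything, and it has two ways to access the problem.

- At most $K$ times, it declares a self-adjoint positive definite operator on $\mathbf S^p$.
- At most $N$ times, it selects any declared operator $\mathcal E$ and any $R\in\mathbf S^p$. It receives the unique $(a,b)\in\mathcal L\times\mathcal L^\perp$ with $\mathcal Ea+b=R$.

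Each choice may depend on all earlier answers. At the end, the method outputs a pair $(X,Z)$.

Here $(a,b)$ is the direction $(\Delta X,\Delta Z)$ obtained from $M(\mathcal E)$. The model includes the HRVW/KSH/M and NT scalings and the orthogonal projections used in splitting methods. It also includes the method of Corollary 4.1, which needs only the matrices $X(x)$ and whose right-hand sides all have the form $\mathcal A^*R$.

We answer the queries without fixing $\mathcal L$ in advance. Let $\mathcal P$ and $\mathcal D$ be the spans of the matrices $a$ and $b$ returned so far, respectively. We keep $\mathcal P\perp\mathcal D$, so the answers are correct for every $\mathcal L$ with $\mathcal P\subset\mathcal L\subset\mathcal D^\perp$.

A *certificate* is a pair $\bar X,\bar Z\succeq0$ such that

$$u:=I-\bar X\perp\mathcal D,\qquad v:=I-\bar Z\perp\mathcal P. \tag{5.1}$$

Its *value* is $\omega:=p-\operatorname{tr}\bar X-\operatorname{tr}\bar Z$. We also set $\chi:=\langle u,v\rangle=\omega+\langle\bar X,\bar Z\rangle$.

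**Lemma 5.1.** *Let $N<n<\bar p-N$, and suppose that a certificate of value $\omega$ exists when the method stops. Then, for some $n$-dimensional $\mathcal L$ consistent with all answers, the output is infeasible or has gap at least $\omega$.*

*Proof.* We have $\dim\mathcal P<n<\dim\mathcal D^\perp$. If $X-I\notin\mathcal P$, we can choose a consistent $\mathcal L$ that does not contain $X-I$. The case $Z-I\notin\mathcal D$ is symmetric.

Otherwise, suppose that $X,Z\succeq0$. From $\langle X-I,v\rangle=0$ we get $\operatorname{tr}X\ge p-\operatorname{tr}\bar Z$. Similarly, $\operatorname{tr}Z\ge p-\operatorname{tr}\bar X$. Thus $\langle X,Z\rangle=\operatorname{tr}X+\operatorname{tr}Z-p\ge\omega$. $\square$

For a certificate with $\chi>0$ and for $t>0$, define

$$\mathcal G_t:=\{(l+t\sigma u,\ l'+\sigma v/t)\mid l\in\mathcal P,\ l'\in(\mathcal P+\mathbf Ru)^\perp,\ \sigma\in\mathbf R\}.$$

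Since $u\notin\mathcal P$, this space has dimension $\bar p$. Each element $(a_0,b_0)$ satisfies

$$a_0\perp\mathcal D,\quad b_0\perp\mathcal P,\quad\langle a_0,v\rangle=t\sigma\chi,\quad\langle b_0,u\rangle=\sigma\chi/t,\quad\langle a_0,b_0\rangle=\sigma^2\chi. \tag{5.2}$$

The next lemma answers one query by moving the certificate.

**Lemma 5.2.** *Let $N\ge3$ and $2N+4<\bar p$, and suppose that fewer than $N$ queries have been answered. Let a certificate with $\chi>0$, a query $(\mathcal E,R)$ and $\lambda>0$ be given. Then there are at most $3N$ homogeneous linear conditions on each of $P,P'\in\mathbf S^p$ with the following property. If they hold, $\bar X+P\succeq0$, $\bar Z+P'\succeq0$, and*

$$\langle P,P'\rangle=0,\qquad\langle P,\mathcal EP\rangle\ge2\lambda\chi,\qquad\langle P',\mathcal E^{-1}P'\rangle\ge2\chi/\lambda, \tag{5.3}$$

*then the query has an answer after which $\mathcal P\perp\mathcal D$ still holds and $(\bar X+P,\bar Z+P')$ is a certificate of the same value.*

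*Proof.* Let $t:=\lambda^{-1/2}$. By the last identity in (5.2), the map $(a_0,b_0)\mapsto\mathcal Ea_0+b_0$ is injective on $\mathcal G_t$. Hence some $(a_0,b_0)\in\mathcal G_t$ satisfies $\mathcal Ea_0+b_0=R$. Set

$$\mathcal C:=\mathcal D+\mathcal E\mathcal P+\operatorname{span}\{v,\ b_0,\ \mathcal Eu,\ \mathcal Ea_0\},$$

so that $\dim\mathcal C\le2N+2$. The conditions are $P\perp\mathcal C$, $\mathcal E^{-1}P'\perp\mathcal C$ and $\operatorname{tr}P=\operatorname{tr}P'=0$. In particular, $P$ is orthogonal to $\mathcal D$ and $b_0$, and $P'$ is orthogonal to $\mathcal P$ and $a_0$.

Define

$$e_0:=\frac{t\sigma\chi}{\langle P',\mathcal E^{-1}P'\rangle}\,\mathcal E^{-1}P'-\frac{\sigma\chi/t}{\langle P,\mathcal EP\rangle}\,P.$$

Then $e_0\perp\mathcal C$, and (5.3) gives $\langle e_0,\mathcal Ee_0\rangle\le\sigma^2\chi$. There is a nonzero matrix orthogonal to $\mathcal C$, $P'$ and $\mathcal EP$. Adding a suitable multiple of it to $e_0$, we obtain $e\perp\mathcal C$ such that

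$$\langle e,\mathcal Ee\rangle=\sigma^2\chi,\qquad\langle e,P'\rangle=t\sigma\chi,\qquad\langle\mathcal Ee,P\rangle=-\sigma\chi/t.$$

We answer $a:=a_0+e$ and $b:=b_0-\mathcal Ee$. Then $\mathcal Ea+b=R$, $a\perp\mathcal D$ and $b\perp\mathcal P$. Together with (5.2), the three identities for $e$ give, respectively,

$$\langle a,b\rangle=0,\qquad\langle a,v-P'\rangle=0,\qquad\langle b,u-P\rangle=0.\qquad\square$$

When a new operator is declared, we center the certificate. For this purpose, we use a theorem of Kojima, Shindoh and Hara [8]. Let $\mathcal F\subset\mathbf S^p\times\mathbf S^p$ be a $\bar p$-dimensional affine space that contains a positive definite pair, and suppose that $\langle X-X',Z-Z'\rangle\ge0$ for any two of its elements. Then, for each $\mu>0$, it contains exactly one positive definite pair with $XZ=\mu I$, and this pair is continuous in $\mu$.

**Lemma 5.3.** *Suppose that a certificate has value $\omega>0$ and $\langle\bar X,\bar Z\rangle\le\omega/10$. For every $\gamma\in(0,1]$, there are $\mu\ge\omega/(10p)$ and a certificate $(X_\mu,Z_\mu)$ with $X_\mu Z_\mu=\mu I$ and value $\gamma\mu p$.*

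*Proof.* Certificates form a convex set that contains $(I,I)$. Moving slightly toward $(I,I)$, we may suppose that $\bar X,\bar Z\succ0$, $\langle\bar X,\bar Z\rangle\le\chi/8$ and $\chi\ge0.9\,\omega$, where $\omega$ is the original value.

Apply the cited theorem to $(\bar X,\bar Z)+\mathcal G_1$, and call the resulting pairs $(X_\mu,Z_\mu)$. Since $I-X_\mu=(1-\sigma)u-l$ and $I-Z_\mu=(1-\sigma)v-l'$, they are certificates with value

$$\omega_\mu=(1-\sigma)^2\chi-\mu p.$$

By (5.2),

$$\sigma^2\chi=\langle X_\mu-\bar X,Z_\mu-\bar Z\rangle\le\mu p+\chi/8.$$

For $\mu p=\chi/8$, this gives $|\sigma|\le1/2$, and hence $\omega_\mu\ge\mu p\ge\gamma\mu p$. On the other hand, $\omega_\mu\le p$ for all $\mu$. By continuity, $\omega_\mu=\gamma\mu p$ for some $\mu\ge\chi/(8p)$. $\square$

### 5.2. Proof of the lower bound

Lemma 5.2 requires $N$ large increments that satisfy many linear conditions and preserve positive semidefiniteness. We obtain them by moving a factor of rank about $N/p$.

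Let $q$ and $r$ be positive integers with

$$400N\le qr,\qquad4r\le q. \tag{5.4}$$

Let $\mathcal U\subset\mathbf R^p$ be a $q$-dimensional subspace with orthogonal projector $I_{\mathcal U}$. Let $\mathcal V$ be the $qr$-dimensional space of $p\times r$ matrices with columns in $\mathcal U$. For $\Xi\in\mathcal V$, define

$$\mathcal T_\Xi:\mathcal V\to\mathbf S^p,\qquad\mathcal T_\Xi\Theta:=\Xi\Theta^\top+\Theta\Xi^\top.$$

Its operator norm is at most $2\|\Xi\|_2$. Summing over a coordinate basis of $\mathcal V$ shows that its Hilbert–Schmidt norm satisfies

$$\|\mathcal T_\Xi\|_{HS}^2=2(q+1)\|\Xi\|_F^2. \tag{5.5}$$

We call $\Theta_1,\dots,\Theta_j\in\mathcal V$ *admissible* if they are mutually orthogonal and $\|\Theta_i\|_F^2=1/r$. Given $\Xi_0\in\mathcal V$, we then write $\Xi_i:=\Xi_{i-1}+\Theta_i$ and $P_i:=\mathcal T_{\Xi_{i-1}}\Theta_i$.

**Lemma 5.4.** *Under (5.4), the following statements hold.*

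*(a) For every admissible sequence, $I_{\mathcal U}+\sum_{i\le j}P_i\succeq\Xi_j\Xi_j^\top-\Xi_0\Xi_0^\top$.*

*(b) Given at most $3N$ homogeneous linear conditions on $\mathbf S^p$, there are $G\in\mathbf S^p$ with range in $\mathcal U$ that satisfies them, and $\Xi\in\mathcal V$, such that*

$$I_{\mathcal U}+G\succeq\Xi\Xi^\top,\qquad\|\Xi\|_F^2\ge q/4,\qquad\|\Xi\|_2^2\le q/r.$$

*(c) Let $\Xi_0$ be the matrix $\Xi$ of (b). Let $\Pi$ be a self-adjoint operator on $\mathbf S^p$ with spectrum in $[0,1]$ and $\|\Pi^{1/2}\mathcal T_{\Xi_0}\|_{HS}^2\ge\frac12\|\mathcal T_{\Xi_0}\|_{HS}^2$. Given at most $3N$ homogeneous linear conditions, every admissible sequence of length $j<N$ can be extended so that $P_{j+1}$ satisfies them and*

$$\langle P_{j+1},\Pi P_{j+1}\rangle\ge\frac{q}{9r^2}.$$

*Proof.* Apply Bessel's inequality to the matrices $\zeta y^\top$ with $\zeta\in\mathcal U$ and $y\in\mathbf R^r$. Summing over an orthonormal basis for $y$, or for $\zeta$, gives

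$$\sum_i\Theta_i\Theta_i^\top\preceq I_{\mathcal U},\qquad\sum_i\Theta_i^\top\Theta_i\preceq\frac qrI. \tag{5.6}$$

Statement (a) follows from the first inequality and from $P_i=\Xi_i\Xi_i^\top-\Xi_{i-1}\Xi_{i-1}^\top-\Theta_i\Theta_i^\top$.

For (b), start from $\Xi_0=0$. Choose an admissible sequence of length $j=\lceil qr/4\rceil$ such that $\Xi_{i-1}^\top\Theta_i=0$ and each $P_i$ satisfies the given conditions. This is possible because $\Theta_i$ is subject to at most $qr/4+r^2+3N<qr$ linear equations. Set $G:=\sum_iP_i$ and $\Xi:=\Xi_j$. Then $\Xi^\top\Xi=\sum_i\Theta_i^\top\Theta_i$, so (a) and (5.6) give the assertions.

For (c), let $\mathcal S$ consist of all $\Theta\in\mathcal V$ that are orthogonal to $\Theta_1,\dots,\Theta_j$ and for which $\mathcal T_{\Xi_j}\Theta$ satisfies the conditions. Its codimension is at most $4N$. By (5.4) and (5.5),

$$\big\|\Pi^{1/2}\mathcal T_{\Xi_0}|_{\mathcal S}\big\|_{HS}^2\ge\frac{q^2}4-4N\cdot\frac{4q}r\ge0.21q^2,\qquad\|\mathcal T_{\Xi_j}-\mathcal T_{\Xi_0}\|_{HS}^2\le\frac{4qN}{r}\le0.01q^2.$$

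Hence $\|\Pi^{1/2}\mathcal T_{\Xi_j}|_{\mathcal S}\|_{HS}\ge q/3$. Since $\dim\mathcal S\le qr$, some unit vector of $\mathcal S$ has an image of squared norm at least $q/(9r)$. We divide it by $\sqrt r$ to obtain $\Theta_{j+1}$. $\square$

**Theorem 5.1.** *For each integer $K\ge1$, there is $c=c(K)>0$ with the following property. Suppose that $N<n<\bar p-N$ and*

$$p\le N\le cp^2\ \text{ if }K=1,\qquad p\le N\le cp^{6/5}\ \text{ if }K\ge2.$$

*Then, for every deterministic method with $K$ factorizations and $N$ solves, there is an $n$-dimensional $\mathcal L$ on which its output is infeasible or satisfies*

$$\langle X,Z\rangle\ge c\,p\,(p/N)^{2K}.$$

*Proof.* Set

$$q:=\lfloor p/(4K)\rfloor,\qquad r:=\lceil400N/q\rceil,\qquad\gamma:=\frac q{20pr^2}.$$

If $c$ is small enough, then (5.4) and the size conditions of Lemma 5.2 hold, and

$$3K\sqrt N\le\frac{q}{200r^2}\qquad\text{if }K\ge2. \tag{5.7}$$

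Moreover, $\gamma\ge c'(p/N)^2$ for some $c'>0$ that depends only on $K$.

A *phase* starts whenever the method declares an operator. We maintain a certificate with $\langle\bar X,\bar Z\rangle\le\omega/10$, beginning with $\bar X=\bar Z=0$ and $\omega=p$. We show that each phase retains at least the fraction $\gamma/10$ of the value. The final value is then at least $p(\gamma/10)^K$, and Lemma 5.1 proves the theorem after $c$ is decreased if necessary. We describe a phase for $K\ge2$ and treat $K=1$ at the end.

*Centering.* Apply Lemma 5.3. The new value is $\omega=\gamma\mu p=\mu q/(20r^2)$, and it stays fixed during the phase. Let $\eta:=\sqrt\mu$, and choose $T$ with

$$T\bar XT^\top=T^{-\top}\bar ZT^{-1}=\eta I.$$

We work in these scaled coordinates and replace each operator $\mathcal E$ by $(T^{-\top}\odot T^{-\top})\mathcal E(T^{-1}\odot T^{-1})$. This leaves (5.3) unchanged.

Call a matrix *neutral* if adding it to either scaled matrix preserves (5.1) and the trace of the corresponding unscaled matrix. Neutrality consists of at most $2N+2$ homogeneous linear conditions.

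*Separating the two matrices.* Partition the coordinates into $K$ blocks of size at least $4q$. In one block, let $\Sigma$ be an extreme point of the nonempty compact convex set

$$\{\Sigma\mid-I\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma=0,\ \Sigma\text{ is neutral}\}.$$

Let $d$ be the number of its eigenvalues in $(-1,1)$. Then $d(d+1)/2\le2N+3$, since otherwise a nonzero perturbation supported on their eigenspace would contradict extremality. Thus $d\le3\sqrt N\le q$. As $\operatorname{tr}\Sigma=0$, the eigenspaces for $+1$ and $-1$ each have dimension at least $2q-d\ge q$.

Choose $q$-dimensional subspaces $\mathcal U_\pm$ of these eigenspaces. Lemma 5.4 (b) provides neutral matrices $G_\pm$ and factors $\Xi_\pm$ on them. Set $Y_\pm:=I\pm\Sigma+G_\pm$ on the block. Then

$$Y_\pm\succeq I_{\mathcal U_\pm}+\Xi_\pm\Xi_\pm^\top,\qquad Y_\pm I_{\mathcal U_\mp}=0,\qquad\langle Y_+,Y_-\rangle=\operatorname{tr}(I-\Sigma^2)\le d. \tag{5.8}$$

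We replace this block of the certificate by $(\eta Y_+,\eta Y_-)$ or by $(\eta Y_-,\eta Y_+)$, and we do the same in every block. Either choice gives a certificate of value $\omega$. By (5.7), $\langle\bar X,\bar Z\rangle\le3K\mu\sqrt N\le\omega/10$. In particular, $\chi\le1.1\,\omega$.

*Choosing the order.* We assign the $i$-th block to the $i$-th declared operator $\mathcal E$. In unassigned blocks, the order is arbitrary. For $\lambda>0$, let

$$\Pi_\lambda:=\mathcal E(\mathcal E+\lambda\,\mathrm{id})^{-1},\qquad\pi_\pm(\lambda):=\frac{\|\Pi_\lambda^{1/2}\mathcal T_{\Xi_\pm}\|_{HS}^2}{\|\mathcal T_{\Xi_\pm}\|_{HS}^2}.$$

Both functions $\pi_\pm$ decrease continuously from $1$ to $0$. Fix $\lambda$ with $\pi_++\pi_-=1$. After exchanging the labels if necessary, $\pi_+=1-\pi_-\ge1/2$. We put $\eta Y_+$ into $\bar X$ and $\eta Y_-$ into $\bar Z$.

Now Lemma 5.4 (c) applies to $\Xi_+$ with $\Pi_\lambda$, and to $\Xi_-$ with $\mathrm{id}-\Pi_\lambda$. We also have

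$$\mathcal E\succeq\lambda\Pi_\lambda,\qquad\mathcal E^{-1}\succeq\lambda^{-1}(\mathrm{id}-\Pi_\lambda). \tag{5.9}$$

*Answering the queries.* For a query with the operator $\mathcal E$, we extend the two admissible sequences of its block by Lemma 5.4 (c), imposing the conditions of Lemma 5.2. Let $P$ and $P'$ be $\eta$ times the resulting increments. Their ranges lie in $\mathcal U_+$ and $\mathcal U_-$, so $\langle P,P'\rangle=0$. By (5.9),

$$\min\big\{\lambda^{-1}\langle P,\mathcal EP\rangle,\ \lambda\langle P',\mathcal E^{-1}P'\rangle\big\}\ge\frac{\mu q}{9r^2}=\frac{20}9\,\omega\ge2\chi.$$

By (5.8) and Lemma 5.4 (a), the updated matrices are positive semidefinite, and their inner product is unchanged. Lemma 5.2 therefore supplies an answer. This argument applies to every query of the phase.

*The case $K=1$.* No query precedes the only phase, so (5.1) imposes no condition at its start. We take $T=I$ and $\bar X=\bar Z=\eta I$, where $\eta>0$ solves $1-2\eta=\gamma\eta^2$. The value is $\gamma\mu p$ with $\mu=\eta^2\ge1/10$.

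Let $\Sigma$ be diagonal, with $\lceil p/2\rceil$ entries $+1$ and the remaining entries $-1$. Adding $\eta\Sigma$ to one matrix and subtracting it from the other preserves the value. Here $d=0$, so (5.7) is not needed. The rest of the argument is unchanged. $\square$

Let $N_K(p,\delta)$ be the least $N$ such that some deterministic method with $K$ factorizations and $N$ solves returns, for every $\mathcal L\subset\mathbf S^p$, a feasible pair with gap at most $\delta p$.

**Corollary 5.1.** *For each $K$, there are $p_0$ and $\delta_0>0$ such that, for $p\ge p_0$ and $0<\delta\le\delta_0$,*

$$N_1(p,\delta)=\Theta\big(\min\{p/\sqrt\delta,\ p^2\}\big),$$

$$N_K(p,\delta)=\Theta\big(p\,\delta^{-1/(2K)}\big)\qquad\text{if }K\ge2\text{ and }\delta\ge p^{-2K/5}.$$

*The hidden constants depend only on $K$.*

*Proof.* The upper bounds follow from Corollary 4.1 and from the fact that $\bar p$ solves determine $\mathcal L$.

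For the lower bounds, we may suppose that $c\le1/8$ in Theorem 5.1. Apply that theorem with $n=\lfloor\bar p/2\rfloor$ and

$$N=\Big\lfloor\min\big\{p\,(c/(2\delta))^{1/(2K)},\ c\,p^{\kappa}\big\}\Big\rfloor,$$

where $\kappa=2$ for $K=1$ and $\kappa=6/5$ otherwise. For large $p$ and small $\delta$, we have $N\ge p$ and $c(p/N)^{2K}\ge2\delta$. Hence $N_K(p,\delta)>N$, and $N$ has the stated order. $\square$

## 6. Concluding Remarks

For linear SDP with a well-centered start, one factorization and $N$ solves reduce the duality gap by a factor of order $(p/N)^2$. In the model of Section 5, no deterministic method guarantees more between $N\approx p$ and $N\approx p^2$, where the solves suffice to recover the whole problem. The method also handles smooth convex objectives without evaluating their Hessians.

The lower bound does not cover randomized methods or methods that read the individual constraint matrices. For $K\ge2$, it is proved only for $N=O(p^{6/5})$. The upper bound does not cover nonconvex objectives or nonlinear constraint functions, both of which the local theory of [19] allows. Our constants are large, and we have made no numerical experiments.
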